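# Matrix Denoising with Growing Rank beyond the Low-Degree Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of an $n\times n$ matrix of growing rank $r$, with independent non-Gaussian factors, from an observation in Gaussian noise. In problems of this type, the error of the best low-degree polynomial is widely used to predict the error of the best efficient algorithm. At rank one, it is known to agree with the error of approximate message passing (AMP).

We show that this prediction fails when the rank grows. Suppose that the spike strengths are drawn from a bounded density above the spectral threshold, and let $k>2$ be the order of the first nonzero higher cumulant of the factor entries. For $r\ge n^{2/k+\varepsilon}$, polynomials of degree $n^{\varepsilon/50}$ cannot improve on eigenvalue shrinkage. Yet for $r\le n^{1/2+1/k-\varepsilon}$, a polynomial-time algorithm attains the strictly smaller error that AMP would have if each spike were observed separately. For $\pm1$ factors, the algorithm approaches the Bayes-optimal error, and the separation holds at all ranks $n^\alpha$ with $1/2<\alpha<3/4$. The algorithm unmixes eigenvectors inside narrow spectral windows and uses the results to start AMP. We analyze it through an artificial AMP started from the true factors.

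## 1 Introduction

We study the problem of estimating a symmetric matrix $S$ from
$$Y=S+W,\qquad S=\frac1n\sum_{j=1}^r\lambda_jx_jx_j^{\mathsf T}.\tag{1.1}$$
The factors $x_j\in\mathbb R^n$ have i.i.d. entries, the strengths $\lambda_j$ are of order one, and $W$ is Gaussian noise. This *spiked Wigner model* is a basic description of principal component analysis (PCA) and of matrix factorization.

For bounded rank, the picture is well understood. Each spike with $\lambda_j>1$ creates an outlier eigenvalue [BN11]. Approximate message passing (AMP), started from the corresponding eigenvector, uses the law of the entries to reduce the error, often to the Bayes-optimal value [MV21].

The main evidence that AMP cannot be improved efficiently comes from *low-degree polynomials*. In this approach, the best estimator of polylogarithmic degree in the entries of $Y$ serves as a proxy for the best polynomial-time estimator [Hop18, SW22]. At rank one, its equivalence with AMP was proved for constant degree in [MW22] and extended to growing degree in [Li26, FJSW26].

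Much less is known when $r$ grows polynomially with $n$. Pourkamali, Barbier and Macris [PBM23] predicted that the rank-one formula for the Bayes-optimal error persists at sublinear rank, and conjectured that an efficient algorithm attains it. Their experiments left open up to which exponent of $r$ this can hold. At linear rank, Semerjian [Sem24] conjectured that polynomial estimators cannot beat eigenvalue shrinkage, and simulations suggest that doing better is hard [BCKO24]. This raises a basic question: *does the low-degree error still give the limit of efficient denoising when the rank grows?*

In this paper, we answer this question in the negative. We draw the strengths from a bounded density, and let $k>2$ be the order of the first nonzero higher cumulant of the entries.

- For $r\le n^{1/2+1/k-\varepsilon}$, a polynomial-time algorithm attains the rank-one AMP error, averaged over the strengths (Theorem 1). For $\pm1$ entries, this error is Bayes-optimal (Proposition 3.1).
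- For $n^{2/k+\varepsilon}\le r=o(n)$, no polynomial of degree $n^{\varepsilon/50}$ improves on eigenvalue shrinkage (Theorem 2).

The two ranges overlap for every $k$, and the ratio of the two errors can be arbitrarily large.

The reason for the separation is spectral resolution. The outlier component of $x_j$ lies on eigenvalues within about $r/n+n^{-1/2}$ of its rank-one location. An eigendecomposition therefore reduces the task to instances of independent component analysis (ICA) in dimension about $r^2/n$, when $r\ge\sqrt n$. In contrast, the error of a degree-$D$ polynomial depends on only $2D$ moments of the law of the strengths. It is unchanged if the strengths take $D+1$ values, and then the ICA instances have dimension about $r/D$.

Our starting points for AMP are data-dependent combinations of polynomially many eigenvectors, so the bounded-rank theory does not cover them. We use the two-phase artificial AMP of Mondelli and Venkataramanan [MoV21a, MoV21b]. Here one such iteration is run for each factor, on a rank-one matrix that is never observed. Its first phase reproduces the projection of the factor on a spectral window of $Y$.

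**Other related work.** Growing-rank perturbations of random matrices are studied in [Hua18], rotationally invariant denoisers in [BABP16], and the mutual information at slowly growing rank in [BKR24]. The spreading of a factor over nearby eigenvectors resembles that in the Rosenzweig–Porter model [vSW19]. We control it with an averaging argument in the style of Wegner [Weg81].

The computational limits of ICA based on fourth moments are studied in [AY23], and eigenvalue gaps are used to split an ICA instance in [VX15]. Our tensor rounding follows [MSS16, SS17]. Our lower bound draws on the cumulant method of [SW22], the Weingarten calculus of [CS06], and moment matching by quadrature as in [DKS17].

Other failures of low-degree predictions are known. They come from lattice methods in noiseless problems [ZSWB22], error-correcting codes [HW21, BHJK25, Mao26], and anti-concentration in subspace recovery [JV26]. The closest in mechanism is a second example of [BHJK25], where the top eigenvalue distinguishes two specially constructed distributions. Our separation concerns the mean squared error in the standard model (1.1), at constant signal-to-noise ratio.

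## 2 Preliminaries

**Notation and definitions.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $[A,B]=AB-BA$. The constants $c,C>0$ do not depend on $n$ or $r$. "With high probability" means with probability tending to one.

For a symmetric tensor $T$ of even order $k$ on $\mathbb R^w$, let $T_\square$ and $T_{(1)}$ be its $w^{k/2}\times w^{k/2}$ and $w\times w^{k-1}$ unfoldings. Its contraction with a tensor $g$ is $T[g]$. Eigendecompositions and well-conditioned semidefinite programs count as polynomial-time operations; inverse-polynomial accuracy suffices throughout.

**The model.** In (1.1), $W$ is drawn from the Gaussian orthogonal ensemble, with density proportional to $e^{-n\|W\|_F^2/4}$. Set $X=[x_1,\dots,x_r]$, $U=X/\sqrt n=[u_1,\dots,u_r]$ and $\Lambda=\mathrm{diag}(\lambda_j)$, so that $S=U\Lambda U^{\mathsf T}$. The matrices $X,\Lambda,W$ are independent, and $r\to\infty$. We make two assumptions.

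**(A1)** The entries of $X$ are i.i.d. from a fixed symmetric law $P$ with unit variance and support in $[-K,K]$.

**(A2)** The $\lambda_j$ are i.i.d. from a fixed law $\mu$ with a bounded density on $[\lambda_-,\lambda_+]\subset(1,\infty)$.

Since $P$ is not Gaussian, it has a nonzero cumulant of order greater than two. Let $k$ be the smallest such order and $\kappa$ that cumulant. By symmetry, $k$ is even. For the uniform law on $\{\pm1\}$, we have $k=4$.

The error of an estimator is $\mathrm{MSE}(\hat S)=r^{-1}\mathbb E\|\hat S(Y)-S\|_F^2$. Let $\mathrm{MMSE}$ be its infimum over all estimators. Let $\mathrm{MMSE}_{\le D}$ be its infimum over estimators whose entries are polynomials of degree at most $D$ in the entries of $Y$.

**Spectral estimators.** Let $g(z)=(z-\sqrt{z^2-4})/2$ be the Stieltjes transform of the semicircle law. For $\lambda>1$, define
$$\theta(\lambda)=\lambda+\lambda^{-1},\qquad a(\lambda)^2=1-\lambda^{-2}.$$
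Then $g(\theta(\lambda))=1/\lambda$ and $g'(\theta(\lambda))=-1/(\lambda^2-1)$. The function $g/(1-\lambda g)$ is the Stieltjes transform of a probability measure $\nu_\lambda$. This measure consists of an atom of mass $a(\lambda)^2$ at $\theta(\lambda)$ and a density on $[-2,2]$.

We use the following standard facts for $r=o(n)$. In probability, $\|W\|\to2$ and $\|U^{\mathsf T}U-I\|\to0$. Moreover, $\mathbb P(\|W\|+\|U\|>C+s)\le Ce^{-cn(1+s^2)}$ for $s\ge0$.

**Lemma 2.1.** *Let $r=o(n)$. For each polynomial $p$, in probability and in all moments,*
$$\Big\|U^{\mathsf T}p(Y)U-\mathrm{diag}\Big(\int p\,d\nu_{\lambda_j}\Big)\Big\|\to0.\tag{2.1}$$
*In probability, uniformly over $\lambda$ in compact subsets of $(1,\infty)$,*
$$\big\|U^{\mathsf T}(\theta(\lambda)-W)^{-2}U-(\lambda^2-1)^{-1}I\big\|\to0.\tag{2.2}$$

*Proof.* By orthogonal invariance, for a fixed unit vector $v$, the form $v^{\mathsf T}p(W)v$ deviates from $n^{-1}\mathrm{tr}\,p(W)$ by a given constant with probability at most $e^{-cn}$. A net of size $9^r$ shows that $U^{\mathsf T}p(W)U$ approaches, in operator norm, the semicircle average of $p$ times $I$. Polynomial approximation gives (2.2). Expanding $(U\Lambda U^{\mathsf T}+W)^i$ gives $U^{\mathsf T}Y^iU=\pi_i(\Lambda)+o_P(1)$, where $\sum_i\pi_i(\lambda)z^{-i-1}=g/(1-\lambda g)$. With the tail bound above, this proves (2.1). ∎

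By (2.1), keeping the outlier eigenvectors and replacing each eigenvalue $\theta(\lambda)$ by $\lambda a(\lambda)^2$ gives the limiting error
$$\mathsf E_{\rm PCA}=\int\lambda^2\big(1-a(\lambda)^4\big)\,d\mu=\int(2-\lambda^{-2})\,d\mu.$$

## 3 AMP with Windowed Spectral Initialization

Let $\xi\sim P$ and $G\sim\mathsf N(0,1)$ be independent. For $\lambda>1$, set $q_{-1}=a(\lambda)^2$. For $t\ge0$, define the *state evolution*
$$Z_t=\lambda q_{t-1}\xi+\sqrt{q_{t-1}}\,G,\qquad f_t(z)=\mathbb E[\xi\mid Z_t=z],\qquad q_t=\mathbb Ef_t(Z_t)^2.\tag{3.1}$$
The function $f_t$ is odd and bounded by $K$. It satisfies $f_t'(z)=\lambda\,\mathrm{Var}(\xi\mid Z_t=z)$, so it is Lipschitz and $\mathbb Ef_t'(Z_t)=\lambda(1-q_t)$. All these quantities are continuous in $\lambda$.

The best linear estimator of $\xi$ from $Z_0$ has error $1-q_{-1}$. Since $f_0$ is bounded, it differs from this estimator, and hence $q_0>q_{-1}$. The map $q_{t-1}\mapsto q_t$ is nondecreasing, so $q_t(\lambda)$ increases to a limit $q_\infty(\lambda)$. With
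$$\mathsf E_t=\int\lambda^2\big(1-q_t(\lambda)^2\big)\,d\mu,\qquad\text{we have}\qquad \mathsf E_\infty\le\mathsf E_t<\mathsf E_{\rm PCA}.$$

**The algorithm.** The inputs are $Y,P,r,\lambda_\pm$, a number of iterations $t\ge0$, and $\varepsilon\in(0,1/k)$.

1. *Splitting.* Let $N=\lfloor n/\log n\rfloor$. Let $J$ consist of the last $kN$ indices and $\mathcal I$ of the others. Put $n_0=|\mathcal I|$ and $Y_0=\sqrt{n/n_0}\,Y_{\mathcal I\mathcal I}$.

2. *Windows.* Cover $[\theta(\frac{1+\lambda_-}2),\theta(\lambda_+)]$ by consecutive disjoint intervals of length $\Delta=n^{1/k-1/2}$. For a window $B$, let $\theta(\lambda_B)$ be its left endpoint, with $\lambda_B>1$. Let the columns of $V_B$ be the $w_B$ orthonormal eigenvectors of $Y_0$ with eigenvalue in $B$. Retain $B$ if $1\le w_B\le n^{2/k-\varepsilon/2}$.

3. *Unmixing.* For a retained window, divide the rows of $\sqrt n\,Y_{J\mathcal I}V_B$ into $N$ groups $(z_{i,1},\dots,z_{i,k})$. With $\omega=e^{2\pi\mathrm i/k}$, form
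$$\zeta_i=\sum_{l=1}^k\omega^lz_{i,l},\qquad \hat T_B=\frac{\mathrm{Re}\sum_{i=1}^N\zeta_i^{\otimes k}}{Nk\kappa(\lambda_B^2-1)^{k/2}}.\tag{3.2}$$
Apply the procedure of Lemma A.3 to $\hat T_B$. It returns a list of unit vectors in $\mathbb R^{w_B}$.

4. *AMP.* For each returned vector $v$, take $\lambda=\lambda_B$, $m^{-1}=a(\lambda)\sqrt{n_0}\,V_Bv$ and $z^0=\lambda m^{-1}$. For $s\ge0$, iterate
$$m^s=f_s(z^s),\qquad z^{s+1}=Y_0m^s-\lambda(1-q_s)m^{s-1}.\tag{3.3}$$

5. *Output.* Extend each $m^t$ by zeros on $J$. Discard vectors or add zero vectors to obtain $\hat X^t\in\mathbb R^{n\times r}$. Multiply each column by its $\sqrt{\lambda_B/n}$ and cap the singular values at $2K\sqrt{\lambda_+}$. Call the result $M$, and return $\hat S^t=MM^{\mathsf T}$.

The running time is polynomial in $n$ and $t$, with an exponent that depends only on $k$.

**Theorem 1.** *Assume (A1)–(A2). Fix $\varepsilon\in(0,1/k)$ and $t\ge0$, and let $r\le n^{1/2+1/k-\varepsilon}$. Then*
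$$\lim_{n\to\infty}\mathrm{MSE}(\hat S^t)=\mathsf E_t.\tag{3.4}$$
*Furthermore, with the minimum taken over signed permutation matrices $Q$,*
$$\limsup_{n\to\infty}\frac1{nr}\mathbb E\min_Q\|\hat X^tQ-X\|_F^2\le\int\big(1-q_t(\lambda)\big)\,d\mu.\tag{3.5}$$

**Theorem 2.** *Assume (A1)–(A2). Fix $\varepsilon\in(0,1)$, and let $n^{2/k+\varepsilon}\le r=o(n)$ and $D\le n^{\varepsilon/50}$. Then*
$$\liminf_{n\to\infty}\mathrm{MMSE}_{\le D}\ge\mathsf E_{\rm PCA}.$$

Thus, whenever $r=\lfloor n^\alpha\rfloor$ with $2/k<\alpha<1/2+1/k$, a polynomial-time estimator beats all polynomials of degree $n^c$ by a constant margin, for some $c>0$. Section 5 outlines the proofs, and Appendices A and B give them in full.

Let us comment on the assumptions. The density in (A2) is needed only for Theorem 1, and the algorithm does not have to know it. The algorithm also tolerates additional noise of constant size. Indeed, for an independent copy $W'$ of $W$ and a small constant $\delta$, the matrix $\sqrt{1-\delta^2}\,Y+\delta W'$ again satisfies (A1)–(A2). The constant $50$ has not been optimized.

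**Bayes-optimality.** For binary factors, no estimator improves on the limit of (3.4) as $t\to\infty$. The proof is in Appendix C.

**Proposition 3.1.** *In the setting of Theorem 1, let $P$ be uniform on $\{\pm1\}$. Then $\mathrm{MMSE}\to\mathsf E_\infty$.*

## 4 A Numerical Example

The size of the gap can be bounded by hand. Take $P$ uniform on $\{\pm1\}$, $\mu$ uniform on $[4,5]$, and $r=\lfloor n^{2/3}\rfloor$. Then $\mathsf E_{\rm PCA}=2-1/20=1.95$.

Here $f_t(z)=\tanh(\lambda z)$. With $\gamma=\lambda^2-1$, a change of measure gives
$$1-q_0=\mathbb E\,\mathrm{sech}^2(\gamma+\sqrt\gamma G)=e^{-\gamma/2}\,\mathbb E\,\mathrm{sech}(\sqrt\gamma G)\le e^{-\gamma/2}.$$
Hence $\mathsf E_0\le\max_{\lambda\in[4,5]}2\lambda^2e^{-(\lambda^2-1)/2}<0.018$. Asymptotically, every polynomial of degree at most $n^{1/300}$ has more than one hundred times the error of our algorithm. Shifting $\mu$ to the right makes this ratio arbitrarily large.

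## 5 Sketch of the Proofs

**Localization and unmixing.** Remove the $j$-th spike from $Y$. The location $\theta(\lambda_j)$ is independent of the remaining eigenvalues and has a bounded density, so few of them are close to it. A resolvent identity then shows that the whole outlier mass $a(\lambda_j)^2$ of $u_j$ lies in one window.

The held-out rows provide i.i.d. samples of an ICA model in each window. Its dimension is below $n^{2/k}$ by a polynomial factor, so its cumulant tensor can be estimated in operator norm. Decomposing that tensor recovers the projections of almost all factors on their windows.

**The artificial AMP.** For each $j$, we run an AMP on $\lambda_ju_ju_j^{\mathsf T}+W$, started from a multiple of $x_j$. Standard state evolution applies because this starting point is independent of $W$. The first phase applies a Chebyshev filter to $x_j$, and so approaches the projection found by unmixing. The second phase uses the denoisers $f_t$ and tracks (3.3). The other spikes have a relative effect of order $\sqrt{r/n}$ on these iterates.

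**The lower bound.** We replace $\mu$ by a quadrature rule with $O(D)$ nodes. Factors of equal strength can be mixed by a Haar matrix without changing $S$. After this mixing, their cumulants of order above two are small. Integration by parts then shows that $[Y,S]$ is almost orthogonal to every low-degree polynomial. Consequently, only the part of $S$ that nearly commutes with $Y$ can be estimated, and eigenvalue shrinkage already captures that part.

## 6 Discussion

Spectral methods are usually regarded as low-degree algorithms, because power iteration resolves a constant spectral gap in logarithmically many steps. In (1.1), useful information sits at polynomially small spectral scales, and it survives noise of constant strength. Low-degree lower bounds for models with many latent components should therefore be interpreted with care when the components have different strengths.

We do not know whether the exponent $1/2+1/k$ is optimal for polynomial time. Theorem 1 does not cover equal strengths, so it does not decide the conjecture of [PBM23] on their decimation algorithm, or that of [Sem24]. Our results also make no claim about testing against a product distribution, which is the setting of the conjecture in [Hop18].

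## Appendix A. Proof of Theorem 1

The matrix $Y_0$ follows (1.1) in dimension $n_0=(1-o(1))n$, with strengths $\lambda_j\sqrt{n_0/n}$. For large $n$, these have a uniformly bounded density on $[\frac{1+\lambda_-}2,\lambda_+]$. The indices in $J$ contribute $o(r)$ to $\mathbb E\|S\|_F^2$ and $o(nr)$ to $\|X\|_F^2$. Since all limits are continuous in the strengths, it suffices to analyze this block. In this appendix, we write $n,Y,W,X,U,\lambda_j$ for its dimension and variables.

Let $B(j)$ be the window containing $\theta(\lambda_j)$, and put $\Pi_j=V_{B(j)}V_{B(j)}^{\mathsf T}$. Let $\hat\nu_j$ be the spectral measure of $Y$ at $u_j$.

### A.1 Localization

**Lemma A.1.** *For each $j$, we have $\|\Pi_ju_j\|^2-a(\lambda_j)^2\to0$ in probability.*

*Proof.* Write $\lambda=\lambda_j$, $\theta=\theta(\lambda)$, $\eta=\Delta n^{-\varepsilon/2}$ and $z=\theta+\mathrm i\eta$. The assumptions give
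$$(r/n)\log n+n^{-1/2}=o(\eta).$$
The matrix $Y'=Y-\lambda u_ju_j^{\mathsf T}$ is independent of $(\lambda,u_j)$. Let $y_i$ and $y_i^0$ be the eigenvalues of $Y'$ and $W$, in decreasing order. Since $\theta$ has a bounded density, integration over $\lambda$ gives
$$\mathbb E\frac1n\sum_{i\le r}\frac1{|z-y_i|}\le\frac{Cr\log n}n,\qquad \mathbb E\frac1{n^2}\sum_{i\le r}\frac1{|z-y_i|^2}\le\frac{Cr}{n^2\eta}\le\frac Cn.\tag{A.1}$$

For $i>r$, interlacing gives $y_i^0\le y_i\le y_{i-r}^0$. With high probability, these eigenvalues are at distance at least $c$ from $z$, and $\sum_{i>r}|y_i-y_i^0|\le2r\|W\|$. Eigenvalue rigidity [EYY12] gives $n^{-1}\mathrm{tr}(z-W)^{-1}=g(z)+O_P(n^{-1/2})$, uniformly at a fixed distance from $[-2,2]$. Hence $n^{-1}\mathrm{tr}(z-Y')^{-1}=g(z)+o_P(\eta)$.

Given $(Y',\lambda)$, the quadratic form $\gamma=u_j^{\mathsf T}(z-Y')^{-1}u_j$ has this normalized trace as its mean. Its variance is at most $Cn^{-2}\|(z-Y')^{-1}\|_F^2$, which is $O_P(1/n)$ by (A.1). Therefore
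$$\gamma=\frac1\lambda-\frac{\mathrm i\eta}{\lambda^2-1}+o_P(\eta).$$
The Sherman–Morrison formula now yields
$$\int\frac{\eta^2\,d\hat\nu_j(y)}{(y-\theta)^2+\eta^2}=\mathrm{Re}\,\frac{\mathrm i\eta\gamma}{1-\lambda\gamma}=a(\lambda)^2+o_P(1).$$
Thus $[\theta-\eta\log n,\theta+\eta\log n]$ has $\hat\nu_j$-mass at least $a(\lambda)^2-o_P(1)$. This interval lies in $B(j)$ with probability $1-O(\eta\log n/\Delta)$, which proves the lower bound. The upper bound follows from (2.1) and $\Delta\to0$. ∎

### A.2 Unmixing

**Lemma A.2.** *There is a deterministic sequence $\delta_n\to0$ for which the following holds with high probability. For every retained window $B$, there is $O\in\mathbb R^{r\times w_B}$ with $O^{\mathsf T}O=I$ whose rows $o_j$ satisfy*
$$\Big\|\Big(\hat T_B-\sum_{j=1}^ro_j^{\otimes k}\Big)_\square\Big\|\le\delta_n,\qquad \Big\|o_j-\frac{V_B^{\mathsf T}u_j}{a(\lambda_j)}\Big\|\le\delta_n\quad\text{whenever }B(j)=B.$$

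*Proof.* Put $A=\Lambda U^{\mathsf T}V_B$, with rows $\alpha_j$. The eigenvalue equation gives $(\theta(\lambda_B)-W)V_B=UA+O(\Delta)$ in operator norm. Using $V_B^{\mathsf T}V_B=I$ and (2.2), we get $A^{\mathsf T}A=(\lambda_B^2-1)I+o_P(1)$, uniformly in $B$. Set $O=A(A^{\mathsf T}A)^{-1/2}$. Then
$$\max_B\big\|O-(\lambda_B^2-1)^{-1/2}A\big\|=o_P(1).\tag{A.2}$$
This gives the second claim, because $\lambda_j=\lambda_B+O(\Delta)$ when $B(j)=B$.

Now condition on the strengths and on all variables of the block $\mathcal I$, and assume $\|A\|\le C$. The vectors $z_{i,l}$ are i.i.d. copies of $A^{\mathsf T}\xi+G$, where here $\xi\sim P^{\otimes r}$ and $G\sim\mathsf N(0,I)$ are independent. Their cumulant tensors are $\mathcal K_2=A^{\mathsf T}A+I$ and $\mathcal K_s=\kappa_s(P)\sum_j\alpha_j^{\otimes s}$ for $s>2$.

The joint cumulant of $s$ copies of $\zeta_i$ and $s'$ copies of $\bar\zeta_i$ is $k\mathcal K_{s+s'}$ if $k$ divides $s-s'$, and zero otherwise. In particular, $\mathbb E\zeta_i^{\otimes k}=k\kappa\sum_j\alpha_j^{\otimes k}$, which is Good's formula [Goo75].

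Put $\phi=\zeta_i^{\otimes k/2}$. In the moment–cumulant expansion of $\mathbb E\phi\phi^*$, each contributing block has equally many copies of $\zeta_i$ and $\bar\zeta_i$. Each term is therefore, up to permutations of rows and columns, a Kronecker product of matrices $k(\mathcal K_{2s})_\square$. These have bounded norm, because
$$\Big(\sum_j\alpha_j^{\otimes2s}\Big)_\square=(A^{\otimes s})^{\mathsf T}\Big(\sum_je_j^{\otimes s}(e_j^{\otimes s})^{\mathsf T}\Big)A^{\otimes s}\tag{A.3}$$
and the middle matrix is a projection. Hence $\|\mathbb E\phi\phi^*\|\le C$.

The coordinates of $\zeta_i$ are uniformly sub-Gaussian. Thus $\|\phi\|^2\le R:=(w_B\log^2n)^{k/2}$, except with superpolynomially small probability. Truncation to this event changes the mean of $\phi\phi^{\mathsf T}$ by a superpolynomially small amount. The truncated summands have norm at most $R$ and matrix variance at most $CR$.

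By the matrix Bernstein inequality [Tro12], with probability $1-O(n^{-2})$ their average is within $C\sqrt{R\log n/N}+CR\log n/N$ of its mean. This tends to zero, since $R\le n^{1-\varepsilon k/4}\log^kn$. A union bound over the windows, together with (A.2) and (A.3), proves the first claim. ∎

**Lemma A.3.** *There are constants $\delta_0,C$, depending only on $k$, and a randomized procedure running in time $n^C$, with the following property. Let $w\le n$, let $O\in\mathbb R^{r\times w}$ satisfy $O^{\mathsf T}O=I$, and put $T=\sum_jo_j^{\otimes k}$. Suppose that the input is a symmetric tensor $\hat T$ with $\|(\hat T-T)_\square\|\le\delta$, where $1/n\le\delta\le\delta_0$. Let $\mathcal G$ be a set of indices with $\|o_j\|\ge1-\delta$, and put*
$$\beta=(1+\delta)w-(1-\delta)^{2k}|\mathcal G|.$$
*With probability $1-O(ne^{-n})$, the output list can be matched with $\mathcal G$, leaving at most $C\beta$ elements unmatched on each side, so that the vector matched to $j$ is within $C\delta$ of $\pm o_j$.*

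*Proof.* Choose a small constant $\tau_1$, then $\tau\ll\tau_1$, then $\delta_0\ll\tau$, all depending only on $k$. The procedure has four steps.

*Step 1: regularization.* Maximize $\langle\hat T,T'\rangle$ over symmetric tensors $T'$ such that $\|T'_{(1)}\|\le1$ and $T'_\square$ has nuclear norm at most $w$.

By (A.3), we have $\sum_jo_j^{\otimes s}(o_j^{\otimes s})^{\mathsf T}\preceq I$ for all $s\ge1$. Also $\sum_j\|o_j\|^k\le w$, so $T$ is feasible. The maximizer thus satisfies $\langle T,T'\rangle\ge\|T\|_F^2-2\delta w$ and $\|T'\|_F^2\le w$. Since $\|T\|_F^2=\sum_{j,l}\langle o_j,o_l\rangle^k\ge(1-\delta)^{2k}|\mathcal G|$, we obtain
$$\|T'-T\|_F^2\le w-\|T\|_F^2+4\delta w\le4\beta.\tag{A.4}$$

*Step 2: candidates.* Repeatedly draw a standard Gaussian tensor $h$ of order $k-2$, and record a top unit eigenvector of $T'[h]$.

We will use the identity
$$\sum_{l\ne j}\langle o_l,o_j\rangle^2=\|o_j\|^2-\|o_j\|^4.\tag{A.5}$$
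For $j\in\mathcal G$, it gives $\|T[o_j^{\otimes(k-2)}]-o_jo_j^{\mathsf T}\|\le C\delta$. By (A.4), we also have $\sum_j\|(T'-T)[o_j^{\otimes(k-2)}]\|_F^2\le4\beta$. Let $h_j=(o_j/\|o_j\|)^{\otimes(k-2)}$. Then all but $4\beta/\tau^2$ indices $j\in\mathcal G$ satisfy $\|T'[h_j]-o_jo_j^{\mathsf T}\|\le2\tau$.

For such an index, write $h=sh_j+h^\perp$, where $s\sim\mathsf N(0,1)$ is independent of $h^\perp$. The Gaussian series $T'[h]$ has matrix variance $\|T'_{(1)}\|^2\le1$. By Jensen's inequality and [Tro12],
$$\mathbb E\|T'[h^\perp]\|\le\mathbb E\|T'[h]\|\le\sqrt{2\log2w}.$$
Hence, with probability at least $n^{-C_0}$, we have $\|T'[h^\perp]\|\le2\sqrt{2\log2w}\le\tau s$. On this event the recorded vector is within $C\tau$ of $\pm o_j$. With $n^{C_0+1}$ draws, this occurs for every such $j$, except with probability $O(ne^{-n})$.

*Step 3: selection.* Say that a candidate $v$ passes if $\hat T[v^{\otimes k}]\ge1-\tau_1$. Scan the passing candidates, and keep $v$ if $|\langle v,v'\rangle|\le1/2$ for all previously kept $v'$.

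The accurate candidates from Step 2 pass. Conversely, $T[v^{\otimes k}]\le\max_l|\langle o_l,v\rangle|^{k-2}$. Each passing vector is therefore within $2\sqrt{\tau_1}$ of some $\pm o_l$ with $\|o_l\|\ge1-2\tau_1$. Call $l$ its label. Vectors with the same label are almost parallel. By (A.5), vectors with different labels are almost orthogonal. So each label that occurs is kept exactly once. Since $\sum_{l\notin\mathcal G}\|o_l\|^2\le\beta$, at most $2\beta$ labels lie outside $\mathcal G$.

*Step 4: refinement.* Apply $v\mapsto\hat T[v^{\otimes(k-1)}]/\|\hat T[v^{\otimes(k-1)}]\|$ to each kept vector $\lceil\log n\rceil$ times.

Suppose that $v$ is at distance $d\le2\sqrt{\tau_1}$ from $o_j$, where $j\in\mathcal G$; the other sign is symmetric. The unit vector $b=Ov$ satisfies $\sum_{l\ne j}b_l^2\le d^2+2\delta$. Therefore
$$\big\|\hat T[v^{\otimes(k-1)}]-b_j^{k-1}o_j\big\|\le(d^2+2\delta)^{3/2}+\delta.$$
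The next iterate is at distance at most $C(d^3+\delta)$ from $o_j$, and the final one is within $C\delta$. ∎

**Proposition A.4.** *With high probability, all but $o(r)$ of the runs of (3.3) can be matched with all but $o(r)$ of the indices $j$ so that, uniformly over the matched pairs,*
$$\lambda_B=\lambda_j+o(1),\qquad\min_\pm\|m^{-1}\pm\Pi_jx_j\|=o(\sqrt n).$$

*Proof.* By interlacing, $\sum_Bw_B\le r$ with high probability. Thus at most $r/n^{2/k-\varepsilon/2}$ windows are discarded for being too large. By a Chernoff bound, every window contains at most $Cn^{2/k-\varepsilon}$ of the points $\theta(\lambda_j)$. These windows therefore account for $o(r)$ indices.

For a retained window, let $\mathcal G_B=\{j:B(j)=B,\ \|o_j\|\ge1-\delta_n\}$. Suppose that $\delta_n\to0$ slowly enough. Then Lemmas A.1 and A.2, exchangeability and Markov's inequality give $\sum_B|\mathcal G_B|=r-o(r)$ with high probability. The quantities $\beta$ of Lemma A.3 thus sum to $o(r)$. Applying that lemma in every retained window gives matched vectors $v=\pm V_B^{\mathsf T}u_j/a(\lambda_j)+o(1)$, as required. ∎

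### A.3 The Artificial AMP

We use the following form of state evolution [FVRS22, Section 3]. Let $Y^\circ=\lambda xx^{\mathsf T}/n+W$, where $x\sim P^{\otimes n}$ is independent of $W$. Start from $\tilde m^{s_0}=cx$ and $\tilde m^{s_0-1}=0$, with $c\ne0$. For smooth, nonconstant Lipschitz functions $\varphi_s$, iterate
$$\tilde z^{s+1}=Y^\circ\tilde m^s-b_s\tilde m^{s-1},\qquad\tilde m^{s+1}=\varphi_{s+1}(\tilde z^{s+1}).\tag{A.6}$$
Here $b_s=\mathbb E\varphi_s'(\tilde Z_s)$ for $s>s_0$, where
$$\tilde M_{s_0}=c\xi,\qquad\tilde Z_{s+1}=\lambda\,\mathbb E[\xi\tilde M_s]\,\xi+(\mathbb E\tilde M_s^2)^{1/2}G,\qquad\tilde M_{s+1}=\varphi_{s+1}(\tilde Z_{s+1}).$$
Then, for fixed $s>s_0$, the empirical law of $(x,\tilde z^s)$ converges in probability, in Wasserstein-2 distance, to the law of $(\xi,\tilde Z_s)$.

Fix $j$ and an integer $\ell\ge2$, and write $\lambda=\lambda_j$ and $a=a(\lambda)$. The *artificial AMP* is (A.6) with $x=x_j$, $s_0=-\ell$, $c=a^2$, and
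$$\varphi_s(z)=z/\lambda\quad(s<0),\qquad\varphi_s=f_s\quad(s\ge0).$$
Denote its iterates by $\tilde m_j^s$. Let $\bar m_j^s$ be the iterates of (3.3) with parameter $\lambda_j$, started from $m^{-1}=\Pi_jx_j$.

**Lemma A.5.** *For every $t\ge0$,*
$$\lim_{\ell\to\infty}\limsup_{n\to\infty}\mathbb E\left[\frac{\|\bar m_j^t-\tilde m_j^t\|^2}n+\Big|\frac{\|\tilde m_j^t\|^2}n-q_t(\lambda_j)\Big|+\Big|\frac{\langle\tilde m_j^t,x_j\rangle}n-q_t(\lambda_j)\Big|\right]=0.$$

*Proof.* Let $U_{-j}$ be $U$ without column $j$. For any vector $v$ determined by $(W,x_j,\lambda_j)$, the conditional mean of $\|U_{-j}^{\mathsf T}v\|^2$ is $(r-1)\|v\|^2/n$. Hence
$$\|(Y-Y^\circ)v\|=o_P(1)\|v\|.\tag{A.7}$$

*First phase.* Let $p_s(y)=\lambda^{-s}\mathsf U_s(y/2)$, where $\mathsf U_s$ is the Chebyshev polynomial of the second kind. Its three-term recurrence gives
$$\tilde m_j^{-1}=a^2p_{\ell-1}(Y^\circ)x_j,\qquad\tilde z_j^0=\lambda a^2p_\ell(Y^\circ)x_j.$$
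By (A.7), replacing $Y^\circ$ with $Y$ changes these vectors by $o_P(\sqrt n)$. By (2.1) and Lemma A.1,
$$\frac1n\|a^2p_s(Y)x_j-\Pi_jx_j\|^2=a^4\int p_s^2\,d\nu_\lambda-2a^4p_s(\theta(\lambda))+a^2+o_P(1).$$
We have $|p_s|\le(s+1)\lambda^{-s}$ on $[-2,2]$, and $p_s(\theta(\lambda))=(1-\lambda^{-2s-2})/a^2$. The leading terms on the right therefore sum to a quantity that vanishes as $s\to\infty$. Thus $(\tilde m_j^{-1},\tilde z_j^0)$ approaches $(\Pi_jx_j,\lambda\Pi_jx_j)$ in the norm $\|\cdot\|/\sqrt n$, in probability, as $n\to\infty$ and then $\ell\to\infty$.

In this phase, $\mathbb E[\xi\tilde M_s]=a^2$, and the second moment of $\tilde M_s$ evolves by the map $v\mapsto a^4+v/\lambda^2$. This is a contraction with fixed point $a^2$. Hence the parameters of $\tilde Z_0$ tend to those of $Z_0$ as $\ell\to\infty$.

*Second phase.* By induction and bounded convergence, for each $s\ge0$ the parameters of $\tilde Z_s$ tend to those of $Z_s$, and $b_s\to\lambda(1-q_s)$. State evolution then handles the last two terms in the lemma.

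For the first term, subtracting (A.6) from (3.3) gives
$$\begin{aligned}\|\bar z^{s+1}-\tilde z^{s+1}\|\le{}&\|Y\|\,\|\bar m^s-\tilde m^s\|+\|(Y-Y^\circ)\tilde m^s\|\\&+\lambda\|\bar m^{s-1}-\tilde m^{s-1}\|+|b_s-\lambda(1-q_s)|\,\|\tilde m^{s-1}\|.\end{aligned}$$
Since the $f_s$ are Lipschitz, (A.7) and induction show that $\|\bar m_j^t-\tilde m_j^t\|^2/n$ vanishes in probability in the iterated limit. All three terms are bounded, so their expectations vanish too. ∎

To add up the errors of different factors, we need near-orthogonality across $j$.

**Lemma A.6.** *Fix $\ell$ and $t\ge0$. Let $R_j$ be the orthogonal projection on the span of $\{x_i,\tilde m_i^t:i<j\}$. Then*
$$\max_j\mathbb E\big[\|R_jx_j\|^2+\|R_j\tilde m_j^t\|^2\big]=o(n).$$

*Proof.* The first expectation is at most $2r$. For the second, condition on $W$, $\Lambda$ and $(x_i)_{i<j}$, and assume $\|W\|\le3$. The map $x_j\mapsto\tilde m_j^t$ is odd. It is also $C$-Lipschitz on $[-K,K]^n$, with $C$ depending on $\ell$ and $t$. Indeed, all iterates have norm $O(\sqrt n)$, and $x_j\mapsto Y^\circ$ is $O(n^{-1/2})$-Lipschitz in operator norm.

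For a unit vector $v$, the set $\{x_j:\langle v,\tilde m_j^t\rangle\le0\}$ has probability at least $1/2$. By concentration for product measures, $x_j$ is within Hamming distance $\delta n$ of this set with probability at least $1-2e^{-\delta^2n/2}$. On that event, $\langle v,\tilde m_j^t\rangle\le2KC\sqrt{\delta n}$.

Take a union bound over a $1/2$-net of the unit sphere in the range of $R_j$, of size at most $5^{2r}=e^{o(n)}$. Since $\delta>0$ is arbitrary and $\|\tilde m_j^t\|\le K\sqrt n$, the claim follows. ∎

### A.4 Putting Everything Together

Write $\bar o(1)$ for a quantity that vanishes as $n\to\infty$ and then $\ell\to\infty$.

On the event $\|Y\|\le C$, the output of (3.3) is odd and Lipschitz in $m^{-1}$. In the norm $\|\cdot\|/\sqrt n$, it is also uniformly continuous in $\lambda$. Its entries are bounded by $K$. Proposition A.4 and Lemma A.5 therefore give a signed permutation $Q$ such that
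$$\mathbb E\big\|\hat X^tQ-[\tilde m_1^t,\dots,\tilde m_r^t]\big\|_F^2=nr\,\bar o(1).\tag{A.8}$$
Together with Lemma A.5, this proves (3.5).

Let $M_1$ and $M_2$ have columns $\sqrt{\lambda_j/n}\,(I-R_j)\tilde m_j^t$ and $\sqrt{\lambda_j/n}\,(I-R_j)x_j$, respectively. Columns with different indices are orthogonal, both within and across the two matrices. In particular, $\|M_1\|,\|M_2\|\le K\sqrt{\lambda_+}$.

Capping singular values is the Frobenius projection on an operator-norm ball, and this ball contains $M_1$. Hence (A.8) and Lemma A.6 give
$$\mathbb E\|MQ-M_1\|_F^2+\mathbb E\|U\Lambda^{1/2}-M_2\|_F^2=r\,\bar o(1).$$
Now use $\|AA^{\mathsf T}-BB^{\mathsf T}\|_F\le(\|A\|+\|B\|)\|A-B\|_F$ and the tail bound on $\|U\|$. We obtain
$$\mathrm{MSE}(\hat S^t)=r^{-1}\mathbb E\|M_1M_1^{\mathsf T}-M_2M_2^{\mathsf T}\|_F^2+\bar o(1).$$
By orthogonality, the squared norm is a sum over $j$. By Lemmas A.5 and A.6, each summand has expectation $\mathbb E[\lambda_j^2(q_t^2-2q_t^2+1)]+\bar o(1)=\mathsf E_t+\bar o(1)$, uniformly in $j$. Since $\hat S^t$ does not depend on $\ell$, this proves (3.4). ∎

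## Appendix B. Proof of Theorem 2

### B.1 Cumulants of Randomly Mixed Factors

Let $X'\in\mathbb R^{n\times p}$ have i.i.d. entries from $P$, and let $O$ be an independent Haar orthogonal $p\times p$ matrix. Let $\mathcal C_L$ be the cumulant tensor of order $L$ of $Z=X'O$, viewed as a vector in $\mathbb R^{np}$. We have $\mathcal C_1=0$ and $\mathcal C_2=I$.

**Lemma B.1.** *If $L\ge3$ and $p\ge4L^2$, then $\|\mathcal C_L\|_F\le(CL)^{3L}\,p\,(n^{2/k}/p)^{L/4}$.*

*Proof.* By symmetry, we may assume that $L$ is even. Consider entries $Z_{i_sa_s}$ for $s\in[L]$. Given $O$, the joint cumulant of the entries indexed by $B\subset[L]$ is
$$\kappa_{|B|}(P)\,\mathbf 1\{i_s\text{ is constant on }B\}\,H_B(a),\qquad H_B(a)=\sum_{j=1}^p\prod_{s\in B}O_{ja_s}.$$
By the law of total cumulance, $\mathcal C_L$ is the sum, over partitions $\rho$ of $[L]$, of the joint cumulants of these variables for $B\in\rho$. For $|B|=2$ the variable is deterministic, so partitions with such a block contribute zero. Only partitions with all blocks of even size at least $k$ remain.

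Fix such a $\rho$, with $b\le L/k$ blocks. The row indicators form a tensor of norm $n^{b/2}$, and $\prod_B|\kappa_{|B|}(P)|\le(CL)^L$. It remains to bound the joint cumulant
$$C_\rho(a)=\sum_{\tau\ge\rho}(-1)^{|\tau|-1}(|\tau|-1)!\prod_{A\in\tau}\mathbb E\prod_{B\in\rho,\,B\subset A}H_B(a).\tag{B.1}$$
Here $\tau\ge\rho$ means that $\tau$ is coarser than $\rho$, and $|\tau|$ is its number of blocks. We write $\vee$ for the join of partitions.

For a pairing $\pi$ of $[L]$, let $\delta_\pi(a)$ indicate that $a$ is constant on its pairs. The Weingarten formula [CS06] expresses the product in (B.1) as
$$\sum_{\pi,\sigma\le\tau}\delta_\pi(a)\,p^{|\sigma\vee\rho|}\,\Gamma_\tau^{-1}(\pi,\sigma),$$
where $\Gamma_\tau$ is the matrix $(p^{|\pi\vee\sigma|})$ indexed by the pairings finer than $\tau$.

Put $d(\pi,\sigma)=L/2-|\pi\vee\sigma|$. One can pass from $\pi$ to $\sigma$ by re-pairing two pairs $d(\pi,\sigma)$ times. So at most $L^{2s}$ pairings are at distance $s$ from a given one. Since $p\ge4L^2$, the Neumann series converges absolutely, and
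$$\Gamma_\tau^{-1}(\pi,\sigma)=p^{-L/2}\sum(-1)^hp^{-s}.$$
The sum runs over paths $\pi=\pi_0\ne\pi_1\ne\dots\ne\pi_h=\sigma$ of pairings finer than $\tau$, and $s=\sum_id(\pi_{i-1},\pi_i)$ is the length of the path.

By Möbius inversion, the sum over $\tau$ in (B.1) retains exactly the paths for which $\rho\vee\pi_0\vee\dots\vee\pi_h$ has one block. Start from $\rho\vee\sigma$ and follow such a path backwards. A step of length $d$ reduces the number of blocks by at most $d$. Hence $|\sigma\vee\rho|\le\min(b,s+1)$.

At most $(2L^2)^s$ paths of length $s$ start from $\pi$. Therefore $C_\rho=\sum_\pi c_\pi\delta_\pi$, with
$$|c_\pi|\le p^{-L/2}\sum_{s\ge0}(2L^2)^sp^{\min(b,s+1)-s}\le(2L^2)^b\,p^{1-L/2}.$$
Finally, $\|\delta_\pi\|_F=p^{L/4}$, and there are at most $L^{L/2}$ pairings and $L^L$ partitions. Multiplying these bounds and using $b\le L/k\le L/4$ proves the lemma. ∎

### B.2 The Commutator Is Invisible at Low Degree

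Set $D'=\lfloor2n^{\varepsilon/50}\rfloor$.

**Lemma B.2.** *Let $n^{2/k+\varepsilon/2}\le p\le r$, $0<\lambda\le\lambda_+$ and $\Sigma=\lambda X'X'^{\mathsf T}/n$. For large $n$, every scalar polynomial $f$ of degree at most $D'$ satisfies*
$$\big|\mathbb E\,f(\Sigma+W)\,[W,\Sigma]_{12}\big|\le n^{-\varepsilon/8}\,\frac{\sqrt p}n\,\|f\|_2,\qquad\|f\|_2^2=\mathbb Ef(\Sigma+W)^2.$$

*Proof.* Note that $\Sigma=\lambda ZZ^{\mathsf T}/n$. Define $F(Z)=\mathbb E_Wf(\lambda ZZ^{\mathsf T}/n+W)$, a polynomial of degree at most $2D'$. Let $\Omega=e_1e_2^{\mathsf T}-e_2e_1^{\mathsf T}$. Differentiating $F(e^{s\Omega}Z)$ at $s=0$ and integrating by parts in $W$ gives
$$\sum_{a=1}^p(Z_{2a}\partial_{1a}F-Z_{1a}\partial_{2a}F)=\frac n2\,\mathbb E_W\big[f\,\langle W,[\Omega,\Sigma]\rangle\big]=n\,\mathbb E_W\big[f\,[W,\Sigma]_{12}\big].\tag{B.2}$$

We first bound the derivatives of $F$. The matrix $\sqrt{n/2}\,W$ is a standard Gaussian vector in the space of symmetric matrices. Its Hermite expansion gives
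$$F(Z+E)=\sum_s\frac{\langle\hat f_s,h(E)^{\otimes s}\rangle}{\sqrt{s!}},\qquad h(E)=\frac{\lambda(ZE^{\mathsf T}+EZ^{\mathsf T}+EE^{\mathsf T})}{\sqrt{2n}},$$
where $\sum_s\|\hat f_s\|_F^2=\mathbb E_Wf^2$. Write $h(E)=h_1(E)+h_2(E\otimes E)$. As linear maps, $\|h_1\|\le C\|Z\|/\sqrt n$ and $\|h_2\|\le C\sqrt{p/n}\le C$.

The part of degree $L$ in $E$ has one term for each composition of $L$ into ones and twos, so it has at most $2^L$ terms. Thus $\|\nabla^LF\|_F/L!\le C^L(1+\|Z\|/\sqrt n)^L(\mathbb E_Wf^2)^{1/2}$. By Cauchy–Schwarz and the tail bound on $\|Z\|=\|X'\|$,
$$\|\mathbb E\nabla^LF\|_F/L!\le C^L\|f\|_2\qquad(L\le2D').\tag{B.3}$$

Next, every polynomial $\Phi$ satisfies the exact cumulant expansion
$$\mathbb E[Z_\alpha\Phi(Z)]=\sum_{L\ge1}\frac{\langle\mathcal C_L(\alpha,\cdot),\mathbb E\nabla^{L-1}\Phi\rangle}{(L-1)!}.$$
Apply it to the left side of (B.2). The term $L=1$ is zero, and the two terms with $L=2$ cancel. Since the rows of $Z$ are exchangeable, $\sum_a\|\mathcal C_L((i,a),\cdot)\|_F^2=\|\mathcal C_L\|_F^2/n$ for each $i$. By (B.3) and Lemma B.1, the expectation of (B.2) has absolute value at most
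$$\frac{2\|f\|_2}{\sqrt n}\sum_{L=3}^{2D'}LC^L\|\mathcal C_L\|_F\le\frac{p\,\|f\|_2}{\sqrt n}\sum_{L\ge3}\big(CD'^3n^{-\varepsilon/8}\big)^L.$$
For large $n$, we have $CD'^3n^{-\varepsilon/8}\le n^{-\varepsilon/16}$. Since $p\le n$, the lemma follows. ∎

**Lemma B.3.** *In the setting of Theorem 2, uniformly over matrix-valued polynomials $\Phi$ of degree at most $D'$,*
$$|\mathbb E\langle\Phi(Y),[Y,S]\rangle|\le o(\sqrt r)\,\big(\mathbb E\|\Phi(Y)\|_F^2\big)^{1/2}.$$

*Proof.* The matrix $[Y,S]=[W,S]$ has zero diagonal. By permutation symmetry and Cauchy–Schwarz, it suffices to prove, for scalar $f$ of degree at most $D'$, that
$$|\mathbb Ef(Y)[W,S]_{12}|\le o(\sqrt r/n)\,(\mathbb Ef(Y)^2)^{1/2}.\tag{B.4}$$
Both sides depend on $\mu$ only through its first $2D'$ moments. Gaussian quadrature provides a law with the same moments and at most $D'+1$ atoms in $[\lambda_-,\lambda_+]$. Replace $\mu$ by this law and condition on $\Lambda$. Grouping equal strengths gives $S=\sum_h\Sigma_h$, where $\Sigma_h$ involves $p_h$ factors.

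If $p_h\ge rn^{-\varepsilon/2}$, condition also on the other groups and absorb their sum into $f$. Lemma B.2 then applies. If $p_h<rn^{-\varepsilon/2}$, use Cauchy–Schwarz and
$$\mathbb E[W,\Sigma_h]_{12}^2\le Cn^{-1}\mathbb E\|\Sigma_he_1\|^2\le Cp_h/n^2.$$
Sum over the groups and average over the conditioning. This gives (B.4), with factor $C(D'+1)n^{-\varepsilon/8}\sqrt r/n$. ∎

### B.3 Conclusion

We need to control multiplication by powers of $Y$.

**Lemma B.4.** *For fixed $s$ and large $n$, every scalar polynomial $f$ of degree at most $D$ satisfies $\mathbb E[(1+\|Y\|)^sf(Y)^2]\le C_s\,\mathbb Ef(Y)^2$.*

*Proof.* Condition on $\Lambda$, and use $1+\|Y\|\le(1+\|W\|)(1+\|S\|)$. Given $X$, Gaussian hypercontractivity gives $(\mathbb E_Wf^4)^{1/2}\le3^D\,\mathbb E_Wf^2$. Since $\|W\|>C$ has exponentially small probability and $D=o(n)$, we get $\mathbb E_W[(1+\|W\|)^sf^2]\le C_s\mathbb E_Wf^2$.

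Given $W$, take the orthogonal Hoeffding decomposition $f=\sum_Af_A$ over sets $A$ of at most $2D$ entries of $X$. It has at most $(nr+1)^{2D}$ terms. The entries are bounded, so the event $\mathcal B=\{\|X\|>C\sqrt n\}$ has probability at most $e^{-cn}$ conditionally on any $2D$ of them. Hence
$$\mathbb E_X[f^2\mathbf 1_{\mathcal B}]\le(nr+1)^{2D}\sum_A\mathbb E_X[f_A^2\mathbf 1_{\mathcal B}]\le(nr+1)^{2D}e^{-cn}\,\mathbb E_Xf^2.$$
We always have $\|S\|\le Cr$, and $\|S\|\le C$ outside $\mathcal B$. The claim follows. ∎

Let $\mathcal D$ be the map $A\mapsto[Y,A]$, which is self-adjoint for the Frobenius inner product. Fix an integer $s\ge1$. With $R=\theta(\lambda_+)+3$, define polynomials $\psi_s$ and $\chi_s$ by
$$\psi_s(x)=(1-x^2/R^2)^s=1-x\chi_s(x).$$
For an estimator $\hat S$ of degree at most $D$,
$$\mathbb E\langle\hat S,S\rangle=\mathbb E\langle\hat S,\psi_s(\mathcal D)S\rangle+\mathbb E\langle\chi_s(\mathcal D)\hat S,[Y,S]\rangle.\tag{B.5}$$
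For large $n$, the matrix $\chi_s(\mathcal D)\hat S$ has degree at most $D+2s\le D'$. By Lemmas B.3 and B.4, the last term is at most $o(\sqrt r)(\mathbb E\|\hat S\|_F^2)^{1/2}$.

The quantity $\|\psi_s(\mathcal D)S\|_F^2$ is a fixed linear combination of traces $\mathrm{tr}(\Lambda U^{\mathsf T}Y^iU\Lambda U^{\mathsf T}Y^lU)$. By (2.1),
$$\frac1r\mathbb E\|\psi_s(\mathcal D)S\|_F^2\to\gamma_s:=\int\lambda^2\iint\psi_s(x-y)^2\,d\nu_\lambda(x)\,d\nu_\lambda(y)\,d\mu(\lambda).$$
Likewise, $r^{-1}\mathbb E\|S\|_F^2\to\int\lambda^2d\mu$. Put $v^2=r^{-1}\mathbb E\|\hat S\|_F^2$. Then (B.5) gives, uniformly in $\hat S$,
$$\mathrm{MSE}(\hat S)\ge\int\lambda^2d\mu-o(1)-2\big(\sqrt{\gamma_s}+o(1)\big)v+v^2\ge\int\lambda^2d\mu-\gamma_s-o(1).$$
As $s\to\infty$, the function $\psi_s(x-y)^2$ converges boundedly to $\mathbf 1\{x=y\}$ on the supports. The only atom of $\nu_\lambda$ has mass $a(\lambda)^2$, so $\gamma_s\to\int\lambda^2a(\lambda)^4d\mu$. This proves Theorem 2. ∎

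## Appendix C. Proof of Proposition 3.1

We adapt the area argument of [DAM17], and use the following results from that paper. For a binary rank-one spike of strength $\lambda>1$, the recursion (3.1) has a unique positive fixed point, which is therefore $q_\infty(\lambda)$. The mutual information per coordinate converges to a function $\iota_1(\lambda^2)$. Its derivative is $\iota_1'(\lambda^2)=(1-q_\infty(\lambda)^2)/4$, and its limit at infinity is $\log2$.

For $s>\lambda_-^{-2}$, put $Y_s=\sqrt s\,S+W$, and define
$$I_n(s)=\frac{I(X;Y_s\mid\Lambda)}{nr},\qquad\iota(s)=\int\iota_1(s\lambda^2)\,d\mu.$$
The function $I_n$ is concave. By the I-MMSE identity, $4I_n'(s)$ is the minimum error in estimating $S$ from $(Y_s,\Lambda)$.

The factors are independent, so $I(X;Y_s\mid\Lambda)\le\sum_jI(x_j;Y_s\mid\Lambda,(x_i)_{i\ne j})$. Each summand is a rank-one mutual information. Hence $\limsup_nI_n(s)\le\iota(s)$.

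For the reverse inequality, apply (3.4) to $Y_s$ and let $t\to\infty$. This gives $\limsup_nI_n'(s)\le\iota'(s)$. The derivatives are uniformly bounded, so for $s'>s$,
$$\liminf_nI_n(s)\ge\liminf_nI_n(s')-\iota(s')+\iota(s).\tag{C.1}$$
By (3.5) at $t=0$, the signs of $\hat X^0$ computed from $Y_{s'}$ recover $X$ up to a signed permutation. The limiting fraction of wrong entries tends to zero as $s'\to\infty$. The signed permutation carries at most $\log(2^rr!)=o(nr)$ nats. Fano's inequality therefore gives $\lim_{s'\to\infty}\liminf_nI_n(s')=\log2$.

Letting $s'\to\infty$ in (C.1) shows that $I_n\to\iota$ on a neighborhood of $s=1$. By concavity, $4I_n'(1)\to4\iota'(1)=\mathsf E_\infty$. Revealing $\Lambda$ cannot increase the minimum error, so $\liminf_n\mathrm{MMSE}\ge\mathsf E_\infty$. Theorem 1 gives the matching upper bound. ∎
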